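# Which Smooth Objectives Force Inexact Gradient Algorithms to Stationarity on Every Compact Convex Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider line search and trust region algorithms whose function and gradient approximations converge at no prescribed rate. We determine the $C^\infty$ objectives for which these algorithms have only stationary limit points on every compact convex feasible set. In any dimension, they are exactly the objectives whose level sets have at most two negative principal curvatures at each noncritical point. Sufficiency rests on a Morse–Sard theorem for arbitrary convex constraints: with at most $k$ negative curvatures, the stationary values have Hausdorff dimension at most $k/2$, and they have measure zero if $k\le2$. If some noncritical point has three negative curvatures, then on a suitable convex set gradient projection has a nonstationary limit point, for every small constant step size and suitable deterministic errors of order $n^{-1/2}$.

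## 1 Introduction

This paper concerns algorithms for the problem

$$\min_x\ f(x)\qquad\text{s.t.}\quad x\in\mathcal X \tag{P}$$

where $f$ is of class $C^\infty$ on an open set $\mathcal E\subset\mathbb R^l$, and $\mathcal X\subset\mathcal E$ is nonempty, compact and convex. The stationary points of (P) form the set

$$\mathcal S:=\{x\in\mathcal X:\nabla f(x)^T(y-x)\ge0\ \text{ for all }y\in\mathcal X\}.$$

When $f$ comes from a simulation or a differential equation, an algorithm sees only approximations $f_n$ and $\hat\nabla_nf$, whose rate of convergence is often unknown. The simplest such algorithm is gradient projection,

$$x_{n+1}=\Pi_{\mathcal X}\big(x_n-\alpha_n(\nabla f(x_n)+e_n)\big),\qquad e_n\to0. \tag{1}$$

Three line search algorithms and a trust region algorithm are analyzed in this setting in [1]. For each of them it is shown that

$$\limsup_{n\to\infty}f(x_n)\le\sup_{x\in\mathcal S}f(x). \tag{2}$$

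The stronger conclusion $d(x_n,\mathcal S)\to0$ is obtained there under two more assumptions, A 6.5 and A 6.6, which concern the generated sequence itself. We ask for which objectives these assumptions can be dropped, whatever the feasible set.

The answer is a count of curvatures. If $\nabla f(x)\ne0$, let $\operatorname{ind}(x)$ be the largest dimension of a subspace of $\nabla f(x)^\perp$ on which $\nabla^2f(x)$ is negative definite. This is the number of negative principal curvatures of the level set through $x$, with signs chosen so that convex functions have none. Put $\operatorname{ind}(x):=0$ if $\nabla f(x)=0$, and let $\operatorname{ind}(f):=\max_{x\in\mathcal E}\operatorname{ind}(x)$.

**Theorem 1.1.** *Let $f\in C^\infty(\mathcal E)$, and let $\mathcal X$ range over the nonempty compact convex subsets of $\mathcal E$. The following are equivalent.*

*(a) $\operatorname{ind}(f)\le2$.*

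*(b) For every $\mathcal X$, the set $f(\mathcal S)$ has Lebesgue measure zero.*

*(c) For every $\mathcal X$, Algorithms 7.1, 7.2, 7.3 and 8.2 of [1] satisfy $d(x_n,\mathcal S)\to0$ under the hypotheses used there to obtain (2).*

*(d) For every $\mathcal X$, iteration (1) satisfies $d(x_n,\mathcal S)\to0$ whenever $0<\alpha_n\le1/L$ and $\sum_n\alpha_n=\infty$. Here $L>0$ is a Lipschitz constant of $\nabla f$ on $\mathcal X$.*

For example, these properties hold for a product of three positive smooth convex functions of any number of variables. They fail for $x_1x_2x_3x_4$ on the positive orthant.

The link between convergence and the thinness of $f(\mathcal S)$ is classical [2, 3], and thinness is often assumed under the name "weak Sard" [4, 5]. It holds for polyhedra, by the Morse–Sard theorem on each face. It also holds when $f$ and $\mathcal X$ are both definable in an o-minimal structure [6].

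The earlier results we know that allow arbitrary convex data are tied to low dimension. They cover differences of convex functions in the plane (Landis; see [7]). They also cover double normals of convex bodies [8] and distance functions [9, 10] up to dimension three, and both of these results fail in dimension four. Through Toland's duality [11], the planar theorem extends to a convex function minus a convex function of two linear forms.

Our main contribution is the implication (a)⇒(b). It allows any dimension, any number of zero curvatures, and negative directions that turn, appear and disappear. The converse adapts Whitney's function [12]. Related chain recurrence for unconstrained gradient flows appears in [13].

We do not determine the least smoothness of $f$ for which Theorem 1.1 holds. The errors in our counterexample are chosen adversarially and are not sampling errors.

Section 2 contains two general lemmas. Section 3 bounds the set of stationary values, and Section 4 deduces convergence. Section 5 builds the counterexample. Section 6 proves Theorem 1.1 and gives some consequences.

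## 2 Notation and Background Results

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for the Euclidean projection, $|A|$ for Lebesgue measure and $\dim_H$ for Hausdorff dimension. Smooth means $C^\infty$. A map is *flat* at a point if it vanishes there together with all its derivatives. Constants $C$ and $C_N$ may change from line to line.

The critical values of a smooth real function form a set of Hausdorff dimension zero [14, Theorem 3.4.3]. The next two lemmas are also of a known kind; compare [9, 15] for the first and [16, 17] for the second.

**Lemma 2.1.** *Let $A\subset\mathbb R^2$ be bounded, and let $v:A\to\mathbb R$ satisfy $|v(p)-v(p')|\le K\|p-p'\|^2$ for all $p,p'\in A$. Then $|v(A)|=0$.*

**Proof.** Extending $v$ by continuity, we may assume that $A$ is compact. Let $A_j$ be the union of the closed dyadic squares of side $h=2^{-j}$ that meet $A$, so that $|A_j|\downarrow|A|$.

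Fix $M=2^m$. Call one of these squares *full* if all its $M^2$ dyadic subsquares of side $h/M$ meet $A$. The squares that are not full have total area at most $M^2(|A_j|-|A_{j+m}|)$, which tends to zero as $j\to\infty$. On each of them, $v$ oscillates by at most $2Kh^2$.

In a full square, any two points of $A$ are joined by a chain in $A$ with at most $2M$ steps, each of length at most $3h/M$. There $v$ oscillates by at most $18Kh^2/M$. Summing over the squares and letting $j\to\infty$ gives $|v(A)|\le18K|A|/M$. Now let $M\to\infty$. ∎

**Lemma 2.2.** *Let $J$ be a smooth map from an open set $\mathcal B\subset\mathbb R^d$ to a Euclidean space. Then $\mathcal B$ is a countable union of sets $\Psi(F)$ with the following properties.*

1. *$\Psi:V\to\mathcal B$ is smooth, where $V$ is an open set of points $(a,b)\in\mathbb R^\rho\times\mathbb R^\sigma$, $\rho+\sigma\le d$, and $F\subset V$.*
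2. *$\partial_a(J\circ\Psi)$ is injective at every point of $V$.*
3. *$\partial_b(J\circ\Psi)$ is flat at every point of $F$.*

**Proof.** We use induction on $d$. The case $d=0$ is trivial.

Let $\mathcal B_\rho$ be the set where $DJ$ has rank $\rho$. It is covered by countably many charts with coordinates $(a,b)\in\mathbb R^\rho\times\mathbb R^{d-\rho}$, in which $a$ consists of $\rho$ components of $J$. In such a chart, $\partial_aJ$ is injective, and $\partial_bJ=0$ on $\mathcal B_\rho$. The points where $\partial_bJ$ is flat form one of the required sets.

Every other point of $\mathcal B_\rho$ in the chart lies in a set $\{\vartheta=0,\ \nabla\vartheta\ne0\}$, where $\vartheta$ is a partial derivative, of order zero or more, of an entry of $\partial_bJ$. These countably many hypersurfaces are covered by countably many smooth images of open subsets of $\mathbb R^{d-1}$. Apply the induction hypothesis to the composition of $J$ with each parametrization. ∎

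## 3 Stationary Values of the Objective Function

In this section $\mathcal X$ may be any convex subset of $\mathcal E$.

Fix $\bar x$ with $\nabla f(\bar x)\ne0$, and write points as $(\xi,w)\in\mathbb R\times\mathbb R^{l-1}$. After a rigid motion, and after replacing $f$ by $c_1f+c_2$ with $c_1>0$, we may assume that

$$\bar x=0,\qquad f(0)=0,\qquad\nabla f(0)=(1,0).$$

Then $(t,w):=(f(\xi,w),w)$ are coordinates near $0$, which we call *level coordinates*. The inverse change of coordinates has the form $\xi=u(t,w)$. We restrict $(t,w)$ to a product $\mathcal B$ of a small open interval and a small open ball, on which $1/2\le\partial_tu\le2$ and every derivative of $u$ is bounded.

For $x=(t,w)$ in level coordinates, define

$$\ell_x(v):=u(t,w)+\nabla_wu(t,w)^T(v-w),\qquad R(x,v):=u(t,v)-\ell_x(v).$$

We use two properties.

**P 3.1.** *$\operatorname{ind}(x)$ is the number of positive eigenvalues of $\nabla_w^2u(t,w)$.*

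Indeed, differentiating $f(u(t,w),w)=t$ gives $\nabla f=(1,-\nabla_wu)/\partial_tu$. So $\nabla f^\perp$ consists of the vectors $\tilde v=(\nabla_wu^Tv,v)$. A second differentiation gives $\tilde v^T\nabla^2f\,\tilde v=-v^T\nabla_w^2u\,v/\partial_tu$.

**P 3.2.** *If $x=(t,w)$ and $y=(s,v)$ belong to $\mathcal S$ and $s\le t$, then $t-s\le2R(x,v)$.*

Indeed, the stationarity of $x$, tested against $y$, reads $u(s,v)\ge\ell_x(v)$. Hence $R(x,v)\ge u(t,v)-u(s,v)\ge(t-s)/2$.

**Lemma 3.1.** *For every integer $k\ge0$, the set $\mathcal S_k:=\{x\in\mathcal S:\operatorname{ind}(x)\le k\}$ satisfies $\dim_Hf(\mathcal S_k)\le k/2$.*

**Proof.** The critical values of $f$ have dimension zero, and countably many level charts cover the noncritical points. It therefore suffices to work in one chart $\mathcal B$.

Identify $\ell_x$ with its coefficients, and apply Lemma 2.2 to

$$J(x):=(t,\ell_x)=\big(t,\ \nabla_wu,\ u-w^T\nabla_wu\big).$$

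Fix one of the resulting pairs $(\Psi,F)$, and write $\Psi=(T,W)$ for its $t$ and $w$ components. Let $F':=F\cap\Psi^{-1}(\mathcal S_k)$, and fix $\zeta_0\in F'$. By the Lindelöf property, it suffices to find a box $V'$ centered at $\zeta_0$ with $\dim_HT(F'\cap V')\le k/2$.

*Step 1: A quadratic form.* Put

$$H:=\nabla_w^2u(\Psi(\zeta_0)),\quad A_0:=\partial_aT(\zeta_0),\quad A_1:=\partial_aW(\zeta_0),\quad q(h):=(A_1h)^TH(A_1h).$$

Let $\pi h$ be the orthogonal projection of $A_1h$ onto the sum of the positive eigenspaces of $H$. By P 3.1, $\pi$ has rank at most $k$.

At $\Psi(\zeta_0)$, the derivative of $J$ in a direction $(0,v)$ is $(0,Hv,-w^THv)$. Since $\partial_a(J\circ\Psi)$ is injective, $h\ne0$ and $A_0h=0$ imply $HA_1h\ne0$. If also $\pi h=0$, then $q(h)<0$. Thus $q$ is negative definite on $\ker A_0\cap\ker\pi$. By compactness of the unit sphere, there are $\kappa,\varepsilon>0$ with

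$$q(h)\le\kappa\big(|A_0h|^2+\|\pi h\|^2\big)-\varepsilon\|h\|^2\qquad\text{for all }h. \tag{3}$$

*Step 2: Comparison of two stationary values.* Let $V'\subset V$ be a small closed box centered at $\zeta_0$. Take $(a,b),(a',b')\in F'\cap V'$, and set

$$x=(t,w):=\Psi(a,b),\qquad y=(s,v):=\Psi(a',b'),\qquad x^*=(t^*,w^*):=\Psi(a,b').$$

We may assume $s\le t$. Let $h:=a'-a$ and fix $N\ge1$. Below, $E_N$ denotes a term bounded by $C_N\|b-b'\|^N$. The notation $o(\cdot)$ refers to shrinking $V'$, uniformly in the two points and independently of $N$.

Flatness at $(a,b)$ gives $\|J(x^*)-J(x)\|=E_N$. Consequently

$$|t^*-t|=E_N,\qquad|R(x,v)-R(x^*,v)|=E_N.$$

The parameters of $x^*$ and $y$ differ only in $a$. So $s-t^*=A_0h+o(\|h\|)$ and $v-w^*=A_1h+o(\|h\|)$. Taylor's theorem then gives $2R(x^*,v)=q(h)+o(\|h\|^2)$. Using P 3.2, we obtain

$$t-s\le q(h)+o(\|h\|^2)+E_N,\qquad|A_0h|\le(t-s)+o(\|h\|)+E_N.$$

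Together with (3), these yield

$$t-s\le3\kappa(t-s)^2+\kappa\|\pi h\|^2-\varepsilon\|h\|^2+o(\|h\|^2)+E_N.$$

Fix $V'$ so small that the $o(\|h\|^2)$ term is at most $\varepsilon\|h\|^2$ and $3\kappa(t-s)\le1/2$. Then, for every $N$,

$$|t-s|\le2\kappa\|\pi a-\pi a'\|^2+C_N\|b-b'\|^N. \tag{4}$$

*Step 3: Covering.* For small $r>0$, cover the range of $\pi a$ by $O(r^{-k/2})$ cubes of side $r^{1/2}$. Cover the range of $b$ by $O(r^{-l/N})$ cubes of side $r^{1/N}$. By (4), $T(F'\cap V')$ is covered by $O(r^{-k/2-l/N})$ intervals of length $O(r)$. Since $N$ is arbitrary, its dimension is at most $k/2$. ∎

For $k=2$ this bound says nothing about measure. The next lemma removes the last term of (4) by using the curvature condition on a whole neighborhood.

**Lemma 3.2.** *Suppose that $\operatorname{ind}(f)=\operatorname{ind}(\bar x)=2$. Then there are a neighborhood $U$ of $\bar x$ and a bounded map $P:U\to\mathbb R^2$ such that*

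$$|f(x)-f(y)|\le C\|P(x)-P(y)\|^2\qquad\text{for all }x,y\in\mathcal S\cap U.$$

**Proof.** Use level coordinates at $\bar x$. By P 3.1, after a rotation we can write $w=(z,b)\in\mathbb R^2\times\mathbb R^{l-3}$ with $u_{zz}:=\nabla_z^2u$ positive definite near $0$.

Let $P:=\nabla_zu$. The map $(t,z,b)\mapsto(t,P,b)$ sends a small neighborhood $U$ diffeomorphically onto a box, with Lipschitz inverse $z=Z(t,p,b)$. On this box define the partial Legendre transform

$$u^*(t,p,b):=u(t,Z,b)-p^TZ.$$

Then $\nabla_bu^*=\nabla_bu$, and $\nabla_b^2u^*=u_{bb}-u_{bz}u_{zz}^{-1}u_{zb}$ is the Schur complement of $u_{zz}$ in $\nabla_w^2u$. The matrix $\nabla_w^2u$ has at most two positive eigenvalues, and $u_{zz}$ already has two. By Sylvester's law of inertia, the complement is negative semidefinite. So $u^*$ is concave in $b$.

Let $x=(t,z,b)$ and $y=(s,z',b')$ lie in $\mathcal S\cap U$, with $s\le t$. Put $p:=P(x)$ and $z^*:=Z(t,p,b')$. By concavity,

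$$\begin{aligned}\ell_x(z',b')&=p^Tz'+u^*(t,p,b)+\nabla_bu^*(t,p,b)^T(b'-b)\\&\ge p^Tz'+u^*(t,p,b')\\&=u(t,z^*,b')+p^T(z'-z^*).\end{aligned}$$

Since $p=\nabla_zu(t,z^*,b')$, Taylor's theorem gives $R(x,(z',b'))\le C\|z'-z^*\|^2$. Also $z'=Z(s,P(y),b')$, and $Z$ is Lipschitz. Hence P 3.2 gives

$$t-s\le C(t-s)^2+C\|P(x)-P(y)\|^2.$$

Shrink $U$ so that $C(t-s)\le1/2$. ∎

**Theorem 3.3.** *Let $f\in C^\infty(\mathcal E)$, and let $\mathcal X\subset\mathcal E$ be convex. Then $\dim_Hf(\mathcal S)\le\operatorname{ind}(f)/2$. If $\operatorname{ind}(f)\le2$, then $|f(\mathcal S)|=0$.*

**Proof.** The first assertion follows from Lemma 3.1, which also gives $|f(\mathcal S_1)|=0$. If $\operatorname{ind}(f)\le2$, then countably many neighborhoods $U$ from Lemma 3.2 cover $\mathcal S\setminus\mathcal S_1$. For each of them, $v(P(x)):=f(x)$ is well defined on $P(\mathcal S\cap U)$ and satisfies the hypothesis of Lemma 2.1. ∎

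## 4 Convergence of Iterative Search Algorithms

From here on $\mathcal X$ is compact and convex unless stated otherwise. Let $\{x_n\}\subset\mathcal X$ and $d_n:=x_{n+1}-x_n$. We use the following assumptions.

**A 4.1.** $\limsup_n\,(f(x_{n+1})-f(x_n))\le0$.

**A 4.2.** For every compact $\mathcal D\subset\mathcal X\setminus\mathcal S$ there is $c>0$ such that $f(x_n)-f(x_{n+1})\ge c\|d_n\|$ for all large $n$ with $x_n\in\mathcal D$.

**A 4.3.** Some limit point of $\{x_n\}$ lies in $\mathcal S$.

The next result is the standard level-crossing argument; compare [2, 3].

**Theorem 4.1.** *Suppose that A 4.1 through A 4.3 hold and that $|f(\mathcal S)|=0$. Then $f(x_n)$ converges and $d(x_n,\mathcal S)\to0$.*

**Proof.** Suppose that $f(x_n)$ does not converge. Since $f(\mathcal S)$ is compact and null, there is an interval $[a,b]$ disjoint from it with

$$\liminf f(x_n)<a<b<\limsup f(x_n).$$

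For large $n$, $f(x_n)\le b$ implies $f(x_{n+1})\le b$. This follows from A 4.1 if $f(x_n)<a$, and from A 4.2 with $\mathcal D=\mathcal X\cap f^{-1}[a,b]$ otherwise. Thus $\limsup f(x_n)\le b$, a contradiction.

Now suppose that $x^*\notin\mathcal S$ is a limit point. Choose $r>0$ such that $\mathcal D:=\{x\in\mathcal X:\|x-x^*\|\le2r\}$ misses $\mathcal S$. By A 4.3, there are arbitrarily large $n<m$ with $\|x_n-x^*\|\le r$, $x_n,\dots,x_{m-1}\in\mathcal D$ and $x_m\notin\mathcal D$. Then A 4.2 gives $f(x_n)-f(x_m)\ge cr$, which contradicts the convergence of $f(x_n)$. ∎

We next verify the assumptions for the algorithms in Theorem 1.1.

**Example 4.1 (Gradient projection).** Consider (1) with $\alpha_n\le1/L$ and $\sum\alpha_n=\infty$. The projection inequality $(\nabla f(x_n)+e_n)^Td_n\le-\|d_n\|^2/\alpha_n$ and the descent lemma give

$$f(x_n)-f(x_{n+1})\ge\Big(\frac{\|d_n\|}{2\alpha_n}-\|e_n\|\Big)\|d_n\|. \tag{5}$$

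The projection is nonexpansive, and $\|\Pi_{\mathcal X}(x-\alpha\nabla f(x))-x\|/\alpha$ is nonincreasing in $\alpha$ [1, P 7.4]. Therefore

$$\|d_n\|/\alpha_n\ge L\,\|\Pi_{\mathcal X}(x_n-\nabla f(x_n)/L)-x_n\|-\|e_n\|. \tag{6}$$

The first term on the right is continuous in $x_n$ and vanishes only on $\mathcal S$. So (5) and (6) give A 4.1 and A 4.2. If A 4.3 failed, they would give $f(x_n)-f(x_{n+1})\ge c\alpha_n$ for all large $n$. This is impossible because $f$ is bounded on $\mathcal X$.

**Example 4.2 (Line search methods).** For the Armijo and constant step size rules, the proofs of [1, Theorems 7.24 and 7.26] establish the following. Whenever $(x_{n_j},x_{n_j+1})\to(x,y)$, we have $f(y)\le f(x)$, with strict inequality if $x\notin\mathcal S$. Compactness gives A 4.1 and A 4.2. A limit point with the least value of $f$ must be stationary, which gives A 4.3.

For diminishing step sizes, A 4.3 and A 4.1 are [1, Lemmas 7.29 and 7.30]. The proof of Lemma 7.28 there gives, for some $\beta>0$,

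$$f(x_n)-f(x_{n+1})\ge\big[(\beta-L\alpha_n/2)\|d_n\|/\alpha_n-o(1)\big]\|d_n\|.$$

Assumption A 7.12 there keeps $\|d_n\|/\alpha_n$ away from zero for large $n$ with $x_n\in\mathcal D$. This gives A 4.2.

**Example 4.3 (Trust region algorithm).** Here A 4.3 and A 4.1 are [1, Corollary 8.12 and Lemma 8.13]. By (200) and (239) there, every late accepted step from a point of $\mathcal D$ satisfies

$$f_n(x_n)-f_n(x_{n+1})\ge c\min\{1,\Delta_n\}\ge c'\|d_n\|,$$

where $\Delta_n$ is the trust region radius and $c,c'>0$. The Lipschitz constant of $f_n-f$ tends to zero by Assumption A 8.1 there. Rejected and null steps have $d_n=0$. This gives A 4.2.

## 5 Failure of Convergence with Three Negative Curvatures

### 5.1 The Feasible Set

Negative curvature lets us reproduce any $C^2$ function, after rescaling, as the restriction of $f$ to the boundary of a convex set.

Suppose that $\operatorname{ind}(\bar x)\ge k\ge1$. Consider the affine subspace through $\bar x$ spanned by $\nabla f(\bar x)$ and a $k$-dimensional subspace of $\nabla f(\bar x)^\perp$ on which the Hessian is negative definite. For feasible sets inside it, neither $\mathcal S$ nor iteration (1) depends on the orthogonal component of $\nabla f$. We may therefore assume $l=k+1$.

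Normalize as in Section 3, which only rescales step sizes and errors. Then $\nabla_w^2u(0)$ is positive definite. Points are now written in the original coordinates $(\xi,w)$.

Given $G\in C^2(\mathbb R^k)$ and $\delta\in(0,1)$, define for $\|w\|\le10\delta$

$$g(w):=\delta^3G(w/\delta),\qquad\phi(w):=u(g(w),w),\qquad\chi(w):=(\phi(w),w),$$

and let

$$\mathcal X:=\{(\xi,w):\|w\|\le10\delta,\ \phi(w)\le\xi\le\delta\}. \tag{7}$$

Note that $f(\chi(w))=g(w)$. We call $\{\chi(w):\|w\|<10\delta\}$ the *floor* of $\mathcal X$. We regard $g$ as a function of $(\xi,w)$ that does not depend on $\xi$, and put $\nu:=\nabla f-\nabla g$.

**Lemma 5.1.** *For small $\delta$, the set $\mathcal X\subset\mathcal E$ is compact and convex, and on it*

$$|\phi|\le\tfrac\delta2,\quad\|\nabla\phi\|\le\tfrac14,\quad\|\nabla g\|\le\tfrac\delta{10},\quad\partial_\xi f\ge\tfrac12,\quad\|\nabla_wf\|\le\tfrac14\partial_\xi f. \tag{8}$$

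*At a floor point $x$, the normal cone of $\mathcal X$ is generated by $-\nu(x)$. Moreover, $x\in\mathcal S$ if and only if $\nabla g(x)=0$.*

**Proof.** As $\delta\to0$, the functions $g$, $\nabla g$ and $\nabla^2g$ are uniformly $O(\delta^3)$, $O(\delta^2)$ and $O(\delta)$. Hence $\phi=O(\delta^2)$, $\nabla\phi=O(\delta)$, and $\nabla^2\phi\to\nabla_w^2u(0)$ uniformly. With $\nabla f(0)=(1,0)$, this gives convexity and (8).

Differentiating $f(\chi(w))=g(w)$ shows that $\nu=\partial_\xi f\cdot(1,-\nabla\phi)$ on the floor, which is an inward normal. The vectors $\nabla f$ and $\nu$ have the same positive first coordinate. So they are parallel exactly when $\nabla g=0$. ∎

For $k=3$ we use a version of Whitney's construction [12]. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac13]$ and equal to $1$ on $[\frac23,\infty)$. Choose it so that $\psi'$ is strictly increasing on $[\frac13,\frac12]$ and strictly decreasing on $[\frac12,\frac23]$. Put

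$$Q:=[0,1]^3,\qquad w^-:=(0,\tfrac12,\tfrac12),\qquad w^+:=(1,\tfrac12,\tfrac12),\qquad\theta:=\tfrac5{16}.$$

**Lemma 5.2.** *There is $G\in C^2(\mathbb R^3)$ with the following properties.*

1. *$G(w)=\psi(w_1)$ outside a compact subset of $\operatorname{int}Q$.*
2. *For each $j\ge0$ there is a polygonal path $\Gamma_j\subset Q$ from $w^-$ to $w^+$, of length at most $C\theta^{-j}$, on which $\|\nabla G\|\le C\theta^j$.*
3. *Every number in $[0,1]$ is the value of $G$ at a critical point in $Q$.*

**Proof.** Let $G_0(w):=\psi(w_1)$. Let $\Phi_i(w):=c_i+\frac25w$, where $c_1,\dots,c_8$ are the points of $\{\frac1{15},\frac8{15}\}^3$. The cubes $Q_i:=\Phi_i(Q)$ are disjoint and lie in $\operatorname{int}Q$.

Choose disjoint polygonal arcs $\gamma_0,\dots,\gamma_8$ as follows:

- $\gamma_0$ joins $w^-$ to $\Phi_1(w^-)$;
- $\gamma_i$ joins $\Phi_i(w^+)$ to $\Phi_{i+1}(w^-)$ for $1\le i\le7$;
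- $\gamma_8$ joins $\Phi_8(w^+)$ to $w^+$.

Apart from their endpoints, the arcs are to lie in $\operatorname{int}Q\setminus\bigcup_iQ_i$. This is possible because finitely many segments cannot disconnect a connected open subset of $\mathbb R^3$.

Prescribe a function to equal $G_0$ near $\mathbb R^3\setminus\operatorname{int}Q$, to equal $(i-1+G_0\circ\Phi_i^{-1})/8$ near $Q_i$, and to equal $i/8$ near $\gamma_i$. These closed sets meet only at endpoints of the arcs, and near those points the prescriptions agree. Hence some smooth $G_1$ on $\mathbb R^3$ satisfies them all.

On the Banach space of $C^2$ functions that vanish outside $Q$, consider the map

$$\Xi\mapsto G_1-G_0+\tfrac18\sum_{i=1}^8\Xi\circ\Phi_i^{-1}.$$

The terms of the sum have disjoint supports, so this is a contraction with ratio $\frac18(\frac52)^2=\frac{25}{32}$. Let $\Xi$ be its fixed point, and put $G:=G_0+\Xi$.

Property 1 holds by construction. Also $\nabla G=0$ on each $\gamma_i$, and $G=(i-1+G\circ\Phi_i^{-1})/8$ on $Q_i$. Let $\Gamma_0$ be the segment from $w^-$ to $w^+$, and let $\Gamma_{j+1}$ be the concatenation

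$$\gamma_0,\ \Phi_1(\Gamma_j),\ \gamma_1,\ \dots,\ \Phi_8(\Gamma_j),\ \gamma_8.$$

Passing from $\Gamma_j$ to $\Gamma_{j+1}$ multiplies the maximum of $\|\nabla G\|$ by $\frac18\cdot\frac52=\theta$. It multiplies the length by $\theta^{-1}$ and adds a constant. This proves property 2. Since $G$ takes every value in $[0,1]$ on each $\Gamma_j$, property 3 follows by compactness. ∎

### 5.2 The Iterates

Fix this $G$ and a set $\mathcal X$ as in Lemma 5.1. Let $L$ be a Lipschitz constant of $\nabla f$ on $\mathcal X$, and let $\bar\alpha:=\min\{1,1/(4L)\}$. Small errors will carry the iterates up the paths $\Gamma_j$. Exact steps will then carry them down the ramp $\psi$.

**Lemma 5.3.** *Let $0<\alpha\le\bar\alpha$.*

*(a) For floor points $x,y$, there is $e$ such that $y=\Pi_{\mathcal X}(x-\alpha(\nabla f(x)+e))$ and*

$$\|e\|\le2\|x-y\|/\alpha+\|\nabla g(y)\|.$$

*(b) Let $x=\chi(w)$ with $\|w\|\le9\delta$ and $w_2\ge2\delta$. Then $y:=\Pi_{\mathcal X}(x-\alpha\nabla f(x))$ is a floor point. The step $d:=y-x$ and its $w_1$-component $d^{(1)}$ satisfy*

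$$\tfrac12\alpha\|\nabla g(y)\|\le\|d\|\le\tfrac\delta{10},\qquad d^{(1)}\le-\tfrac78\|d\|.$$

**Proof.** (a) Take $e:=(x-y)/\alpha+\nu(y)-\nabla f(x)$. The point being projected is then $y-\alpha\nu(y)$, whose projection is $y$. The bound follows from $\alpha L\le1$.

(b) Since $x=\Pi_{\mathcal X}(x-\alpha\nu(x))$, nonexpansiveness gives

$$\|d\|\le\alpha\|\nabla g(x)\|\le\alpha\delta/10.$$

So $y$ lies neither on the side wall nor on the top of (7). It is not an interior point, since then $\|d\|=\alpha\|\nabla f(x)\|\ge\alpha/2$. Thus $y$ is a floor point, and $d=-\alpha\nabla f(x)+\lambda\nu(y)$ for some $\lambda\ge0$. Rewrite this as

$$d=(\lambda-\alpha)\nabla f(y)-\lambda\nabla g(y)+r,\qquad r:=\alpha(\nabla f(y)-\nabla f(x)),$$

where $\|r\|\le\|d\|/4$.

By (8), $|d_\xi|\le\|d\|/4$. The $\xi$-component of the identity therefore gives $|\lambda-\alpha|\,\partial_\xi f(y)\le\|d\|/2$. Using (8) again, we get $\lambda\ge0.9\alpha$ and

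$$\|d_w+\lambda\nabla_wg(y)\|\le\tfrac38\|d\|. \tag{9}$$

Thus $0.9\alpha\|\nabla g(y)\|\le\frac{11}8\|d\|$, which gives the lower bound on $\|d\|$.

The $w$-coordinate of $y$ lies outside $\delta Q$, so $\nabla_wg(y)$ is a nonnegative multiple of $(1,0,0)$. By (9), $d^{(1)}\le\frac38\|d\|$, and the last two components of $d$ together have norm at most $\frac38\|d\|$. Hence

$$(d^{(1)})^2\ge\big(1-\tfrac1{16}-\tfrac9{64}\big)\|d\|^2\ge\big(\tfrac78\big)^2\|d\|^2.$$

It follows that $d^{(1)}\le-\frac78\|d\|$. ∎

**Theorem 5.4.** *Let $f\in C^\infty(\mathcal E)$ with $\operatorname{ind}(f)\ge3$. Then there are a four-dimensional compact convex set $\mathcal X\subset\mathcal E$, a point $x_0\in\mathcal X$ and constants $\bar\alpha,C>0$ with the following properties.*

1. *$f(\mathcal S)$ contains an interval of positive length.*
2. *For every $\{\alpha_n\}\subset(0,\bar\alpha]$ with $\sum\alpha_n=\infty$, there are errors with*
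$$\|e_n\|\le C(\alpha_0+\dots+\alpha_n)^{-1/2}$$
*for which (1) has a nonstationary limit point and $f(x_n)$ does not converge.*

**Proof.** By Lemmas 5.1 and 5.2, $f(\mathcal S)\supset[0,\delta^3]$.

Choose $\varepsilon_j:=C_0\theta^j$ so that $\|\nabla g\|\le\varepsilon_j$ on $\delta\Gamma_j$. Outside $\delta Q$, we have $\|\nabla g\|\ge\varepsilon_j$ exactly when $w_1$ lies in an interval $[\beta_j,\beta_j']\subset(\delta/3,2\delta/3)$. We use only indices $j\ge j_0$, with $j_0$ so large that $\beta_j<0.45\delta$ and $\beta_j'>0.55\delta$.

Call the sum of the step sizes in a group of iterations its *duration*. Consider a floor path of length $\Lambda$ on which $\|\nabla g\|\le\varepsilon_j$. By Lemma 5.3(a), we can *steer* the iterates along it, advancing by arc length $\varepsilon_j\alpha_n$ at step $n$, or less at the last step. The errors have norm at most $3\varepsilon_j$, and the duration is at most $\Lambda/\varepsilon_j+1$.

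Let $x_0:=\chi(\delta w^-)$. For $j=j_0,j_0+1,\dots$, perform the following round. Floor points are described by their $w$-coordinates.

**Step 1:** Steer along $\delta\Gamma_j$ to $\delta w^+$. Then steer along straight segments to $(\delta,5\delta,0)$ and on to $(\beta_j',5\delta,0)$.

**Step 2:** Take steps with $e_n=0$ until $w_1<\beta_j$.

**Step 3:** Steer in the direction $(-1,0,0)$ to the plane $w_1=0$. Then steer straight to $\delta w^-$.

We check Step 2 by induction, using Lemma 5.3(b). While $w_1\ge\beta_j$, the distance traveled is at most $\frac87(\beta_j'-\beta_j)<\delta/2$. The next step adds at most $\delta/10$. So the iterates stay within $\delta$ of the point where Step 2 began, and the lemma continues to apply.

The coordinate $w_1$ does not increase during Step 2. Every step but the last therefore ends where $\|\nabla g\|\ge\varepsilon_j$, and has length at least $\alpha_n\varepsilon_j/2$. Since $\sum\alpha_n=\infty$, Step 2 ends, and its duration is at most $\delta/\varepsilon_j+1$.

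No step in Step 2 is longer than $\delta/10$. Hence some iterate lies in the compact set

$$\mathcal K:=\{\chi(w):|w_1-\tfrac\delta2|\le\tfrac\delta{20},\ |w_2-5\delta|\le\delta,\ |w_3|\le\delta\}.$$

By Lemma 5.1, $\mathcal K\cap\mathcal S=\emptyset$. Every round visits $\mathcal K$, so there is a nonstationary limit point. Every round also attains both values $f=0$ and $f=\delta^3$.

The paths in Steps 1 and 3 satisfy $\|\nabla g\|\le\varepsilon_j$ and have total length $O(\varepsilon_j^{-1})$. So round $j$ has duration $O(\varepsilon_j^{-2})$. Since $\varepsilon_j$ decreases geometrically, the same bound holds for rounds $j_0,\dots,j$ together. The errors in round $j$ have norm at most $3\varepsilon_j$, which proves the stated bound. ∎

**Remarks.**

1. For a constant step size $\alpha$, the errors are $O(n^{-1/2})$. This exponent cannot be improved. By (5),
$$f(x_n)-f(x_{n+1})\ge\|d_n\|^2/(4\alpha)-\alpha\|e_n\|^2.$$
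So $\sum\|e_n\|^2<\infty$ implies $d_n\to0$, and then (6) gives $d(x_n,\mathcal S)\to0$.

2. The counterexample applies to all four algorithms of [1]. Take $f_n(x):=f(x)+e_n^Tx$ and $\hat\nabla_nf:=\nabla f_n$. Then $f_n\to f$ locally uniformly with all derivatives.
   - Iteration (1) is Algorithm 7.2 or 7.3 with the Euclidean projection arc.
   - For a small constant $\alpha$, it is also Algorithm 7.1. The Armijo test with parameter $\eta$ accepts a first trial step $\alpha\le2(1-\eta)/L$.
   - It is also Algorithm 8.2 with model Hessian $I/\alpha$, exact model minimization, and a constant radius at least $\operatorname{diam}\mathcal X$. This model majorizes $f_n$ on $\mathcal X$, so every step is accepted.

## 6 The Characterization and Its Consequences

**Proof of Theorem 1.1.** Theorem 3.3 shows that (a) implies (b). Theorem 4.1 and Examples 4.1 through 4.3 show that (b) implies (c) and (d). If (a) fails, then (b), (c) and (d) all fail, by Theorem 5.4 and the second remark after it. ∎

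The dimension bound in Theorem 3.3 is also sharp for every objective.

**Corollary 6.1.** *For $f\in C^\infty(\mathcal E)$, the supremum of $\dim_Hf(\mathcal S)$ over compact convex $\mathcal X\subset\mathcal E$ equals $\min\{1,\operatorname{ind}(f)/2\}$.*

**Proof.** By Theorems 3.3 and 5.4, only the lower bound for $k:=\operatorname{ind}(f)\in\{1,2\}$ remains.

Fix $0<\tau<\sigma^2<1/4$ with $\sigma>0$. Choose $2^k$ disjoint cubes $\Phi_i([0,1]^k)$ of side $\sigma$ in $(0,1)^k$, where $\Phi_0,\dots,\Phi_{2^k-1}$ are homotheties. Let $\Theta$ be smooth, supported in $[0,1]^k$, and equal to $i$ near the $i$th cube. As in Lemma 5.2, the equation

$$G=\Theta+\tau\sum_iG\circ\Phi_i^{-1}$$

has a $C^2$ solution that vanishes outside $[0,1]^k$.

On the Cantor set generated by the $\Phi_i$, the maximum of $\|\nabla G\|$ is at most $\tau/\sigma$ times itself, so it is zero. The values of $G$ there are all the sums $\sum_{j\ge0}i_j\tau^j$ with digits $0\le i_j<2^k$. They form a self-similar set of dimension $k\log2/\log(1/\tau)$. Apply Lemma 5.1 to $G$, and let $\tau\uparrow1/4$. ∎

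There is a parallel statement for convex regularizers, in which the full Hessian replaces the curvatures.

**Corollary 6.2.** *For $f\in C^\infty(\mathcal E)$, the following are equivalent.*

*(a) $\nabla^2f(x)$ has at most two negative eigenvalues at every $x\in\mathcal E$.*

*(b) For every proper convex function $h$ with domain in $\mathcal E$, the set $\{f(x)+h(x):-\nabla f(x)\in\partial h(x)\}$ has measure zero.*

**Proof.** The numbers in (b) are stationary values of $\tilde f(x,r):=f(x)+r$ on the epigraph of $h$. The index of $\tilde f$ at $(x,r)$ is the number of negative eigenvalues of $\nabla^2f(x)$. So Theorem 3.3 gives (a)⇒(b).

Suppose that (a) fails at $\bar x$. Take a ball of radius $10\delta$ around $\bar x$ in a three-dimensional affine subspace along which $\nabla^2f(\bar x)$ is negative definite. Let $g$ be the rescaled function of Lemma 5.2 on this ball. Put $h:=g-f$ there and $h:=+\infty$ elsewhere. For small $\delta$, the function $h$ is convex, and the set in (b) contains $[0,\delta^3]$. ∎

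Finally, we evaluate the criterion for some classes of objectives.

**Example 6.1.** Since $\operatorname{ind}(f)\le l-1$, every smooth objective in at most three variables has the properties in Theorem 1.1.

**Example 6.2.** Let $f=V(c_1,c_2,c_3)$, where the $c_i$ are smooth and convex and $V$ is smooth with nonnegative partial derivatives. The Hessian of $f$ is positive semidefinite on $\bigcap_i\nabla c_i^\perp$. When $\nabla f\ne0$, this subspace has codimension at most two in $\nabla f^\perp$. So $\operatorname{ind}(f)\le2$.

Four convex functions are too many. At $(1,1,1,1)$, the Hessian of $x_1x_2x_3x_4$ equals $-I$ on $\nabla f^\perp$, so its index there is three.

**Example 6.3.** Let $f(x)=\frac12x^TAx+b^Tx$ on $\mathbb R^l$, where the symmetric matrix $A$ has $k$ negative eigenvalues. The properties in Theorem 1.1 hold if $k\le2$ and fail if $k\ge4$.

For $k=3$, they hold exactly when $A$ is negative semidefinite and $b\in\operatorname{range}A$. In that case every nonzero gradient lies in the three-dimensional negative subspace of $A$, and the index is two. Otherwise some nonzero gradient is orthogonal to that subspace, and the index there is three.
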